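\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\def\ord{\ensuremath{{\sf ord}}}
\def\off{\ensuremath{{\sf off}}}
\def\wbs{\ensuremath{\unrhd}}
\def\FF{\mathcal{F}}
\def\bO{\mathbf{O}}

\title{Exponential Lower Bounds and Sharp Thresholds\\
  for Tables of Priority Orders in Scheduling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Geeraerts, Goossens and Stainer proposed to obtain succinct
  multiprocessor schedulers by solving a safety game and storing a
  winning strategy as a table. Each row holds a priority order on the
  tasks and is looked up through a simulation relation. We prove
  unconditional lower bounds on such tables that hold for every lookup
  relation. Our model is that of sporadic tasks with constrained
  deadlines in discrete time. We first give a system of $3N$ unit
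  tasks with periods at most $4$, which EDF schedules on $N$ CPUs, and
  for which the least number of priority orders of a correct scheduler
  on $N$ CPUs is exactly $\binom{N}{\lfloor N/2\rfloor}+1$. On
  $\lfloor\rho N\rfloor$ CPUs, this number stays exponential in $N$
  for $1\le\rho<2-\sqrt3/2\approx1.134$, and is bounded for
  $\rho>2-\sqrt3/2$. We then show that such jumps are general. For $n$
  tasks with periods at most $P$, a correct scheduler with at most
  $2^{cn}$ orders can be replaced by one with at most $K$ orders and
  $1+\varepsilon$ times as many CPUs, where $c>0$ and $K$ depend only
  on $P$ and $\varepsilon$. As a consequence, $N$ copies of any fixed
  system have a critical number of CPUs per copy. Below it, every
  correct table has exponential size in $N$. Above it, polynomial size
  suffices.
\end{abstract}

\section{Introduction}
Scheduling sporadic real-time tasks on identical CPUs is a safety
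game~\cite{BM12}. The environment releases jobs, the scheduler decides
which of them run, and the bad states are those where a deadline is
missed. A winning strategy is a correct scheduler, but the arena is
exponentially large, so the strategy cannot be stored state by state.

Geeraerts, Goossens and Stainer~\cite{GGS14} address this difficulty
with \emph{turn-based alternating simulations} (tba-simulations).
Given such a relation $\wbs$, they show that a winning strategy needs
to be stored only on its maximal reachable states, and they propose an
on-the-fly algorithm to find it. In their application to scheduling,
an action is a \emph{priority order} on the tasks, and the controller
is a \emph{table} of rows $(\overline v,\pi)$. In state $v$, it finds
a row with $\overline v\wbs v$ and runs the tasks according to
$\pi$. The approach rests on the expectation that this table is short.

A given relation, or a given algorithm, may of course produce a long
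table. We ask whether a better one could always repair this. To answer
for all of them at once, we count the \emph{distinct priority orders}
that a correct scheduler must use. No table has fewer rows than that.

Our running example is the system $\tau_N$ of Fig.~\ref{fig:example},
made of three groups $X$, $Y$ and $Z$ of $N$ tasks each. Every job
needs one time slot, and the earliest deadline first policy (EDF)
schedules $\tau_N$ on $N$ CPUs. Now pick any set $W\subseteq Y$, and
release jobs as in the figure. The tasks of $X$ fill slot~$1$. In
slot~$2$, all the tasks of $Y$ are therefore active, but those of $W$
carry an old job and must run, while the others carry a new job and
must wait. So the order used in slot~$2$ puts $W$ ahead of
$Y\setminus W$. As $W$ is arbitrary, exponentially many orders are
needed.

\begin{figure}[t]
  \centering
  \begin{tabular}{c|c|c}
    \ group\ &\ number of tasks\ &\ (work $C$, period $T$, deadline $D$)\ \\\hline
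    $X$ & $N$ & $(1,4,1)$\\
    $Y$ & $N$ & $(1,2,2)$\\
    $Z$ & $N$ & $(1,4,3)$
  \end{tabular}

  \medskip
  \begin{tabular}{l|c|c|c|c}
    slot & $0$ & $1$ & $2$ & $3$\\\hline
    released\ & $Y\setminus W$ and $Z$ &\ $X$ and $W$\ & $Y\setminus W$ & \\
    run &\ $Y\setminus W$, $|W|$ tasks of $Z$\ & $X$ &\ $W$, the rest of $Z$\ &\ $Y\setminus W$
  \end{tabular}
  \caption{The system $\tau_N$ (top). The releases associated with
    $W\subseteq Y$, and the schedule that they force on $N$ CPUs
    (bottom).}\label{fig:example}
\end{figure}

This argument uses the fact that $N$ CPUs leave no slack, and one
might expect it to break as soon as a few CPUs are added.
Section~\ref{sec:lower} shows that it does not. On $N$ CPUs, the least
number of orders is exactly $\binom{N}{\lfloor N/2\rfloor}+1$. On
$\lfloor\rho N\rfloor$ CPUs, it remains $2^{\Omega(N)}$ for every
fixed $\rho<2-\sqrt3/2$, and it drops to a constant for every fixed
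$\rho>2-\sqrt3/2$. Thus, for large $N$, every table is exponential
even on a platform $13\%$ larger than the one EDF needs. Since $2^n$
orders are enough for any $n$ tasks that can be scheduled online, the
lower bound is optimal up to the constant in the exponent.

Next, we prove in Section~\ref{sec:collapse} that the jump from
exponential to constant is not an accident of the example. For $n$
tasks with constrained deadlines and periods at most $P$, whatever can
be scheduled with $2^{cn}$ orders can be scheduled with $K$ orders on
$1+\varepsilon$ times as many CPUs. Here $c>0$ and $K$ depend only on
$P$ and $\varepsilon$. Finally, Section~\ref{sec:applications} applies
this to $N$ copies of an arbitrary fixed system. There is a critical
number of CPUs per copy, below which all correct tables are
exponential in $N$, and above which an explicit tba-simulation (a
preorder) yields a table of polynomial size.

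The negative result of~\cite{GGS14} is that minimising a partial
strategy is NP-complete. Ehlers~\cite{Ehl11} shows that minimal
strategies in safety games are also hard to approximate, and Ehlers
and Moldovan~\cite{EM12} study how to find sparse ones in practice.
These results concern the cost of \emph{finding} a small strategy,
whereas ours concern its \emph{existence}. Antichain algorithms for
scheduling games are developed further in~\cite{GGNS18,GGN17}. In
real-time scheduling, the case of a \emph{single} order is classical.
It is weaker than EDF already on one CPU~\cite{LL73}, and the exact
speedup factors for one CPU are known~\cite{DBB15}. We know of no
earlier superpolynomial lower bound on the number of orders, with or
without extra CPUs.

Our proofs borrow several ideas. Section~\ref{sec:lower} reduces the
problem to a relative of asymmetric covering codes~\cite{CEK02} and
applies a sphere-covering argument. Section~\ref{sec:collapse} uses
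window constraints as in pinwheel scheduling~\cite{HMRTV89}, a random
hitting set as in the theory of $\varepsilon$-nets~\cite{HW87}, and a
comparison of empirical distributions as in mean-field
control~\cite{GGL12}. Its conclusion has an analogue in distributed
hypothesis testing, where, under a positivity condition,
subexponentially many messages do no better than a constant
number~\cite{Han87,SP92}.

\section{Preliminaries}
\paragraph{Sporadic tasks} A \emph{system} $\tau$ is a finite
non-empty set of tasks. Each task $i$ has a \emph{type}
$(C_i,T_i,D_i)$, made of integers with $1\le C_i\le D_i\le T_i$. So
deadlines are always \emph{constrained}. We call $T_i$ the
\emph{period} of $i$. Time is divided into slots $0,1,2,\ldots$ At the
start of slot $t$, the environment chooses the set $R_t$ of tasks that
release a job. The releases must be \emph{legal}: two releases of $i$
are at least $T_i$ slots apart. A release sets the \emph{remaining
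  work} of $i$ to $C_i$. A task is \emph{active} when its remaining
work is positive, and running in a slot lowers this work by one. The
\emph{window} of a job released by $i$ in slot $r$ consists of the
slots $r,\ldots,r+D_i-1$. The job \emph{meets its deadline} if it runs
in $C_i$ slots of its window.

\paragraph{Schedulers} A \emph{scheduler} on $m$ CPUs maps each legal
sequence $R_0,\ldots,R_t$ to a total order $\pi_t$ on $\tau$. The
first $m$ active tasks of $\pi_t$ run in slot $t$ (all of them, if
there are fewer). The scheduler is \emph{correct} if all jobs meet
their deadlines, for all legal releases. We let $\ord(\tau,m)$ be the
least number of distinct orders in the range of a correct scheduler,
or $\infty$ if there is no correct scheduler. We put no restriction on
the memory or the computing power of a scheduler.

\paragraph{Scheduling games} A state of the game $G(\tau,m)$ records
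whose turn it is and, for each task $i$, its remaining work and its
\emph{age}. The age is the time since the last release, truncated at
$T_i$. Initially no task is active and all ages are maximal.
Player~$B$ moves first, and releases any set of tasks of maximal age.
In the resulting $A$-state $v$, Player~$A$ picks an order $\pi$, one
slot elapses, and the game moves to a $B$-state that we write
$v\cdot\pi$. A state is \emph{bad} if some active task $i$ has age at
least $D_i$. A strategy of $A$ is \emph{winning} if it avoids the bad
states.

Let $\wbs$ be a preorder that only relates states of the same player.
It is a \emph{tba-simulation}~\cite{AHKV98,GGS14} if, whenever
$v_1\wbs v_2$ and $v_1$ is not bad: (i) $v_2$ is not bad; (ii) for
$A$-states, each successor of $v_1$ is above some successor of $v_2$;
and (iii) for $B$-states, each successor of $v_2$ is below some
successor of $v_1$. The scheduling application of~\cite{GGS14} also
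requires that orders be \emph{monotonic}: $v_1\wbs v_2$ implies
$v_1\cdot\pi\wbs v_2\cdot\pi$ for all $A$-states $v_1,v_2$ and all
$\pi$.

\paragraph{$\star$-strategies and tables} Following~\cite{GGS14}, a
\emph{$\star$-strategy} $\hat\sigma$ chooses a successor for each
state of a set of $A$-states, called its \emph{support}. Its
\emph{size} is the size of the support. A strategy $\sigma$ is a
\emph{$\wbs$-concretisation} of $\hat\sigma$ if it agrees with
$\hat\sigma$ on the support and, for every other $v$ that is below
some state of the support, there is $\overline v\wbs v$ in the support
with $\hat\sigma(\overline v)\wbs\sigma(v)$. We say that $\hat\sigma$
is \emph{$\wbs$-winning} if all its $\wbs$-concretisations are
winning.

A \emph{table} is a non-empty set of rows $(\overline v,\pi)$,
together with an arbitrary relation $\wbs$ on the $A$-states. The row
$(\overline v,\pi)$ \emph{matches} $v$ if $\overline v\wbs v$. The
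table is \emph{correct} if every strategy that plays the order of a
matching row, whenever there is one, is winning. Both kinds of
representation are bounded from below by $\ord$:

\begin{lemma}\label{lem:tables}
  Every correct table for $G(\tau,m)$ has at least $\ord(\tau,m)$
  rows. If $\wbs$ is a tba-simulation for which orders are monotonic,
  and there is a $\wbs$-winning $\star$-strategy of size $k$, then
  $\max(k,1)\ge\ord(\tau,m)$.
\end{lemma}
\begin{proof}
  Given a correct table, play the order of a matching row if there is
  one, and the order of some fixed row otherwise. This is a correct
  scheduler, and it only uses orders of the table.

  Given $\hat\sigma$, choose for each $\overline v$ in its support an
  order $\pi_{\overline v}$ with
  $\overline v\cdot\pi_{\overline v}=\hat\sigma(\overline v)$. In a
  state $v$ of the support, play $\pi_v$. In any other state $v$, play
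  $\pi_{\overline v}$ for some $\overline v\wbs v$ in the support, if
  there is one. Otherwise play a default order, taken among the
  $\pi_{\overline v}$ if $k\geq1$. By monotonicity, this is a
  $\wbs$-concretisation of $\hat\sigma$, so it is winning. It uses at
  most $\max(k,1)$ orders.\qed
\end{proof}

\paragraph{Offers} Sets are easier to combine than orders. An
\emph{offer scheduler} maps each legal sequence $R_0,\ldots,R_t$ to a
set $O_t\subseteq\tau$, called the \emph{offer}. The tasks that run in
slot $t$ are exactly the active tasks of $O_t$. The \emph{load} of the
offer scheduler is the largest number of tasks that run in one slot,
over all legal releases. For a real $x$, we let $\off(\tau,x)$ be the
least number of distinct offers of a correct offer scheduler of load
at most $x$ (again $\infty$ if there is none).

\begin{lemma}\label{lem:offers}
  If $\tau$ has $n$ tasks and $m\ge1$ is an integer, then
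  $\ord(\tau,m)\le\off(\tau,m)\le n\cdot\ord(\tau,m)$.
\end{lemma}
\begin{proof}
  Take a correct offer scheduler of load at most $m$, and replace each
  offer by a fixed order that has this offer as a prefix. By induction
  on $t$, no task has more remaining work under the orders than under
  the offers. Indeed, if this holds at the start of slot $t$, then at
  most $m$ tasks of $O_t$ are active under the orders, and they all
  run. Conversely, replace the order $\pi_t$ by its shortest prefix
  that contains $m$ active tasks, or by $\tau$ if there is none. The
  same tasks run, and each order has $n$ non-empty prefixes.\qed
\end{proof}
In particular, $\ord(\tau,m)\le\off(\tau,m)\le2^n$ whenever a correct
scheduler exists.

\paragraph{Two inequalities} We write $\|\cdot\|$ for the $\ell_1$
norm. \emph{Hoeffding's inequality}~\cite{Hoe63} concerns a sum of at
most $n$ independent variables with values in $[0,a]$. The sum exceeds
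its mean by $x>0$ or more with probability at most
$\exp(-2x^2/(na^2))$, and the same bound holds below the mean.
\emph{Pinsker's inequality}~\cite{CT06} implies that the joint
distribution of two variables is within $\ell_1$ distance $\sqrt{2I}$
of the product of its marginals, where $I$ is their mutual information
in nats.

\section{An exponential lower bound}\label{sec:lower}
Let us analyse the running example.

\begin{theorem}\label{th:example}
  Let $N\ge1$ and $\rho_*=2-\sqrt3/2$.
  \begin{enumerate}[(i)]
  \item EDF is correct for $\tau_N$ on $N$ CPUs, and
    $\ord(\tau_N,N)=\binom{N}{\lfloor N/2\rfloor}+1$.
  \item If $h>0$ and $m\le\rho_*N-h$, then
    $\ord(\tau_N,m)\ge\exp(14h^2/N)/(N+1)$.
  \item If $h\ge1$ is an integer and $m\ge\rho_*N+h$, then
    $\ord(\tau_N,m)\le2\lceil N/h\rceil$.
  \end{enumerate}
\end{theorem}

Since all the tasks of $X$ may release together, no scheduler is
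correct if $m<N$. So we write $m=N+e$ with $e\ge0$. We first translate
the scheduling problem into a covering problem, and then solve the
latter.

\paragraph{Covers} A set $U\subseteq Y$ \emph{$e$-approximates}
$W\subseteq Y$ if
\[ |W\setminus U|\le e\qquad\text{and}\qquad|U\setminus W|\le3e. \]
A family of total orders on $Y$ is an \emph{$e$-cover} if every
$W\subseteq Y$ is $e$-approximated by a (possibly empty) prefix of one
of its orders. Let $\kappa(N,e)$ be the least size of an $e$-cover.

\begin{proposition}\label{prop:cover}
  For all $N\geq 1$ and $e\ge0$:
  $\kappa(N,e)\le\ord(\tau_N,N+e)\le2\kappa(N,e)$.
\end{proposition}
\begin{proof}
  \noindent{\bf Lower bound.} Fix a correct scheduler and a set
  $W\subseteq Y$. Consider the releases of Fig.~\ref{fig:example},
  which are legal. The tasks that run in slot~$2$ are the active tasks
  of some prefix of $\pi_2$. Let $U$ be the intersection of this
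  prefix with $Y$.

  A task of $W\setminus U$ does not run in slot~$2$, so it runs in
  slot~$1$, next to the $N$ tasks of $X$. Hence
  $|W\setminus U|\le e$. The $3N$ jobs released in slots $0$ and $1$
  all run in slots $0$ to $2$. So does the job that each task of
  $U\setminus W$ releases in slot~$2$. Hence
  $3N+|U\setminus W|\le3m$, that is, $|U\setminus W|\le3e$. Thus the
  restrictions to $Y$ of the orders of the scheduler form an
  $e$-cover.

  \smallskip\noindent{\bf Upper bound.} Fix an $e$-cover, and fix
  arbitrary orders inside $X$ and inside $Z$. With each order $\prec$
  of the cover we associate two priority orders:
  \[
    \pi^-_\prec:\ X,\text{ then }Y\text{ in the reverse of }\prec,\text{ then }Z;
    \qquad
    \pi^+_\prec:\ X,\text{ then }Z,\text{ then }Y\text{ in the order }\prec.
  \]
  We only use these orders, so every job of $X$ runs upon release. We
  cut time into \emph{phases}: a phase ends with the first slot after
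  which no released job is pending. Every slot of a phase, except
  possibly the last, runs $m$ jobs. We number the slots of a phase
  from $0$, and describe each of them assuming that the phase has not
  ended yet.

  \emph{Slot $0$.} Play any $\pi^-_\prec$.

  \emph{Slot $1$.} Let $W$ be the set of tasks of $Y$ that release in
  this slot. Choose $\prec$ in the cover with a prefix $U$ that
  $e$-approximates $W$, and play $\pi^-_\prec$. We claim that, after
  this slot, the only pending jobs of $Y$ belong to $W\cap U$. Assume
  first that some job released by $Y$ in slot~$0$ did not run in
  slot~$0$. Then slot~$0$ ran $m$ jobs of $X\cup Y$. These groups
  release at most $2N$ jobs in two slots. So at most $2N-m\le m$ of
  their jobs are pending in slot~$1$, and all of them run. Otherwise,
  the active tasks of $Y$ are those of $W$. The set
  $X\cup(Y\setminus U)$ is a prefix of $\pi^-_\prec$ with at most
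  $N+e$ active tasks, so all of $W\setminus U$ runs.

  \emph{Slot $2$.} Play $\pi^+_\prec$, for the same $\prec$. Count the
  jobs released so far in the phase, leaving out those that
  $Y\setminus U$ releases in slot~$2$. At most $2N$ come from
  $X\cup Z$, and at most $N$ come from $Y$ in slots $0$ and $1$. At
  most $3e$ come from $U$ in slot~$2$, because the tasks of $W$ cannot
  release again yet. The total is at most $3m$, and $2m$ of these jobs
  have already run. So the prefix $X\cup Z\cup U$ has at most $m$
  active tasks, and they all run. Afterwards, only jobs released by
  $Y$ in slot~$2$ can be pending.

  \emph{Slot $3$.} Play any $\pi^-_\prec$. At most $4N\le4m$ jobs are
  released in four slots, and $3m$ have run. So all the others run,
  and the phase ends.

  Every job of $Y$ thus runs at most one slot after its release, and
  every job of $Z$ at most two slots after.\qed
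\end{proof}

\begin{proof}[of Theorem~\ref{th:example}]
  \noindent{\bf (i)} In an interval of $d$ slots, the number of jobs
  whose window lies in the interval is at most
  $N(\lfloor\frac{d+3}4\rfloor+\lfloor\frac d2\rfloor+\lfloor\frac{d+1}4\rfloor)=Nd$.
  Assume that EDF first misses a deadline at the end of slot $t$. Let
  $s$ be least such that each of the slots $s,\ldots,t$ runs $N$ jobs
  whose windows end by slot $t$. These jobs and the late one were all
  released in slot $s$ or later, since otherwise one of them would
  have run in slot $s-1$. This gives more than $N(t-s+1)$ windows
  inside $t-s+1$ slots, a contradiction.

  A set $0$-approximates only itself. The subsets of $Y$ can be
  partitioned into $\binom{N}{\lfloor N/2\rfloor}$
  chains~\cite{BTK51}, and each chain consists of prefixes of a single
  order. Hence $\kappa(N,0)\le\binom{N}{\lfloor N/2\rfloor}$. When
  $e=0$, the set $W\setminus U$ in the scheduler of
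  Proposition~\ref{prop:cover} is empty, so one fixed order
  $\pi^-$ can serve in slots $0$, $1$ and $3$. This gives the upper
  bound.

  For the lower bound, consider the releases of
  Fig.~\ref{fig:example} with $|W|=\lfloor N/2\rfloor$. As shown in
  Proposition~\ref{prop:cover}, $W$ is a prefix of the restriction of
  $\pi_2$ to $Y$, and no task of $Y\setminus W$ runs in slot~$2$. So
  distinct sets $W$ give distinct orders $\pi_2$. Since $X$ fills
  slot~$1$, all of $Y\setminus W$ runs in slot~$0$, and
  $N-|W|\ge1$ tasks of $Z$ run in slot~$2$. Hence each of these orders
  puts some task of $Z$ ahead of some task of $Y$. For $W=\emptyset$,
  however, $\pi_0$ must put all of $Y$ ahead of all of $Z$. This is
  one more order.

  \smallskip\noindent{\bf (ii)} Let $\alpha=1+\sqrt3$. Then
  $\alpha^2=2\alpha+2$ and $\rho_*=1+\alpha^{-2}$, so
  $e\le N/\alpha^2-h$. Draw $W$ at random, taking each task of $Y$
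  independently with probability $1/\alpha$. For a fixed set $U$, let
  \[ \xi=\alpha\,|W\setminus U|+\frac{\alpha}{\sqrt3}\,|U\setminus W|. \]
  As $1-1/\alpha=\sqrt3/\alpha$, the variable $\xi$ is a sum of $N$
  independent variables of mean $1$ with values in $[0,\alpha]$. If
  $U$ $e$-approximates $W$, then
  $\xi\le\alpha(1+\sqrt3)e=\alpha^2e\le N-\alpha^2h$. By Hoeffding's
  inequality, this has probability at most $\exp(-2\alpha^2h^2/N)$.
  An order has $N+1$ prefixes, so
  $\kappa(N,e)\,(N+1)\exp(-2\alpha^2h^2/N)\ge1$. We conclude by
  Proposition~\ref{prop:cover}, since $2\alpha^2>14$.

  \smallskip\noindent{\bf (iii)} Now $e\ge N/\alpha^2+h$. Place
  $Y=\{0,\ldots,N-1\}$ on a circle, and take the $\lceil N/h\rceil$
  orders that start at a multiple of $h$ and go round the circle. By
  Proposition~\ref{prop:cover}, it is enough to show that they form an
  $e$-cover. Given $W$, let
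  \[ y=\frac{|W|}N,\qquad\beta=\frac{3y}{1+2y},\qquad g=\frac{y(1-y)}{1+2y}. \]
  Then $0\le\beta\le1$, $y(1-\beta)=g$ and $(1-y)\beta=3g$. Moreover
  $g\le\alpha^{-2}$, because
  $1+2y-\alpha^2y(1-y)=(\alpha y-1)^2\ge0$. By averaging over all
  rotations, some arc $U_0$ of $b=\lfloor\beta N\rfloor$ tasks
  contains at least $yb$ tasks of $W$. Hence
  \[ |W\setminus U_0|\le y(N-b)\le gN+1,\qquad|U_0\setminus W|\le(1-y)b\le3gN. \]
  Remove at most $h-1$ tasks from the beginning of $U_0$, so that it
  starts at a multiple of $h$ or becomes empty. The result is a prefix
  of one of our orders, and it $e$-approximates $W$.\qed
\end{proof}

The lower bounds in (i) and (ii) examine one release sequence at a
time. So they also hold for schedulers that know all future releases.

\section{From subexponentially many orders to constantly many}\label{sec:collapse}
In the running example, a small change in the number of CPUs turns an
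exponential number of orders into a constant one. We now show that,
for bounded periods, a small enough exponential can always be turned
into a constant.

\begin{theorem}\label{th:collapse}
  For all $P\ge1$ and $\varepsilon>0$, there are $c>0$ and $K$ with
  the following property. If $\tau$ is a system of $n$ tasks with
  periods at most $P$ and $\ord(\tau,m)\le2^{cn}$, then
  $\off(\tau,(1+\varepsilon)m)\le K$. In particular,
  $\ord(\tau,\lfloor(1+\varepsilon)m\rfloor)\le K$.
\end{theorem}

The intuition is that a family of $2^{cn}$ offers is too small to be
correlated with random releases. A scheduler that uses it can choose
which \emph{fraction} of the tasks with a given type and given past
offers it serves, but it cannot target individual jobs. Constantly
many offers can reproduce such fractions approximately. Two obstacles
remain. An approximation may neglect a few tasks, while safety allows
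no exception. Also, errors accumulate along an infinite play.

We split the proof accordingly. Lemma~\ref{lem:probes} makes
correctness a property of the offers alone, on a finite horizon.
Lemma~\ref{lem:compress} performs the approximation while preserving
this property exactly. Staggered restarts then remove the horizon.

\paragraph{Blind safety} An \emph{$L$-scheduler} is an offer scheduler
that is only defined on the slots $0,\ldots,L-1$. Its \emph{plans} are
the sequences $\bO=(O_0,\ldots,O_{L-1})$ of offers that it produces on
legal releases. It is \emph{blindly safe} if, in every plan and in
every interval of at most $D_i$ slots, each task $i$ is left out of at
most $D_i-C_i$ offers. This is required whether or not $i$ is active.

\begin{lemma}\label{lem:probes}
  For all $L\ge1$ and $0<\delta\le1$, there are $c_1>0$ and $n_1$ with
  the following property. If $\tau$ has $n\ge n_1$ tasks and
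  $\off(\tau,m)\le2^{c_1n}$, then $\tau$ has a blindly safe
  $L$-scheduler of load at most $m+2\delta n$ with at most
  $\off(\tau,m)^L$ plans.
\end{lemma}
\begin{proof}
  Let $\sigma$ be a correct offer scheduler of load at most $m$, whose
  set $\FF$ of offers has size $\off(\tau,m)$. For $\bO\in\FF^L$ and
  $0\le r<L$, let $V_r(\bO)$ be the set of tasks $i$ that are left out
  of more than $D_i-C_i$ of the offers $O_t$ with
  $r\le t<\min(L,r+D_i)$.

  We first choose disjoint sets $Q_0,\ldots,Q_{L-1}$ of \emph{probes},
  with union $Q$, such that $|Q|\le\delta n$ and $Q_r$ meets every set
  $V_r(\bO)$ of size at least $\delta n/L$. To see that they exist,
  assign the tasks independently, each one going to $Q_r$ with
  probability $\delta/(2L)$ for each $r$, and to no set otherwise. By
  Markov's inequality, $|Q|>\delta n$ has probability at most $1/2$.
  Some $V_r(\bO)$ of size at least $\delta n/L$ is missed by $Q_r$
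  with probability at most
  $L\,2^{c_1Ln}\exp(-\delta^2n/(2L^2))$. This is less than $1/2$ if
  $c_1$ is small enough and $n$ is large enough.

  The new scheduler simulates $\sigma$. When it receives $R_t$, it
  passes $(R_t\setminus Q)\cup Q_t$ to $\sigma$. These releases are
  legal, because each probe releases once. If $\sigma$ answers $O_t$,
  the new scheduler offers
  \[ O'_t=O_t\cup Q\cup E_t, \]
  where $E_t$ is the set of tasks $i$ that are left out of more than
  $D_i-C_i$ of the offers $O_s$ with $\max(0,t-D_i+1)\le s\le t$. Its
  plan is a function of $\bO=(O_0,\ldots,O_{L-1})$, so it has at most
  $|\FF|^L$ plans.

  Let us check blind safety. Take an interval of at most $D_i$ slots,
  and let $t$ be its last slot with $i\notin O'_t$, if there is one.
  All the slots of the interval in which $i$ is left out are at least
  $t-D_i+1$ and at most $t$, and $\sigma$ leaves $i$ out in them too.
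  Since $i\notin E_t$, there are at most $D_i-C_i$ such slots.

  It remains to bound the load. A task of $Q_r\cap V_r(\bO)$ would
  miss its deadline under $\sigma$, so this intersection is empty.
  Hence $|V_r(\bO)|<\delta n/L$ for all $r$, and
  $V=\bigcup_rV_r(\bO)$ has at most $\delta n$ elements. Every $E_t$
  is included in $V$. So each task outside $Q\cup V$ has the same
  releases and the same offers as in the simulation, and it runs in
  the same slots. The load is thus at most
  $m+|Q|+|V|\le m+2\delta n$.\qed
\end{proof}

\paragraph{Empirical distributions} For a function $f$ on a system,
let $[f]$ be the distribution of $f(i)$ for a uniformly random task
$i$. We write $[f,f']$ for the joint distribution of two functions.
Let $\mu$ be a distribution on a finite set, and let $p$ map this set
to $[0,1]$. Then $\mu\otimes p$ is the distribution obtained by
drawing $u$ from $\mu$ and appending a bit that equals $1$ with
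probability $p(u)$. We also use this notation when $p$ reads only some
of the coordinates of $u$. Note that
$\|\mu\otimes p-\nu\otimes p\|=\|\mu-\nu\|$. We write $\theta$ and
$\theta'$ for the type functions of systems $\tau$ and $\tau'$.

\begin{lemma}\label{lem:compress}
  For all $P,L\ge1$ and $0<\delta\le1$, there are $\eta,c_2>0$ and
  integers $M,n_2,K_2$ with the following property. Let $\tau$ have
  $n\ge n_2$ tasks with periods at most $P$, and a blindly safe
  $L$-scheduler of load at most $\lambda n$ with at most $2^{c_2n}$
  plans. Let $\tau'$ be a system of $n'$ tasks such that $M$ divides
  $n'$, every type of $\tau'$ occurs in $\tau$, and
  $\|[\theta]-[\theta']\|\le\eta$. Then $\tau'$ has a blindly safe
  $L$-scheduler of load at most $(\lambda+\delta)n'$ that uses at most
  $K_2$ offers.
\end{lemma}
\begin{proof}
  Let $\sigma$ be the given $L$-scheduler, and let
  \[
    S=P^34^L,\quad\eta=\frac{\delta}{3L+1},\quad
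    k=\Big\lceil\frac2\eta\Big\rceil,\quad
    J=\Big\lceil\frac{2\ln S}{\eta^2}\Big\rceil,\quad
    M=k^J,\quad K_2=2^{P^3M}.
  \]
  For a plan $\bO$ of $\sigma$ and a task $i\in\tau$, let
  $\omega_\bO(i)$ consist of the type of $i$ and of the $L$ bits that
  tell which offers of $\bO$ contain $i$. Give each task of $\tau'$ a
  \emph{label} $(\ell_1,\ldots,\ell_J)\in\{1,\ldots,k\}^J$, using all
  labels equally often. We start with two facts.

  \smallskip\noindent{\bf Fact 1.} \emph{Let $f$ be a function on
    $\tau$ with at most $S$ values, and let $p$ map these values to
    $[0,1]$. There is a set $R\subseteq\tau$, containing no task with
    $p(f(i))=0$, such that for all plans $\bO$ of $\sigma$:
    $\|[\omega_\bO,f,\mathbf 1_R]-[\omega_\bO,f]\otimes p\|\le\eta$.}

  Put each task $i$ in $R$ independently with probability $p(f(i))$.
  For a fixed plan, the values of $(\omega_\bO,f)$ split $\tau$ into
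  at most $S^2$ classes. The inequality holds if, in each class, the
  number of tasks of $R$ is within $\eta n/(2S^2)$ of its mean. By
  Hoeffding's inequality, this fails for some plan and some class with
  probability at most $2^{c_2n}\cdot2S^2\exp(-\eta^2n/(2S^4))$. We
  choose $c_2$ and $n_2$ so that this is less than $1$.

  \smallskip\noindent{\bf Fact 2.} \emph{Let $f$ be a function on
    $\tau'$ with at most $S$ values. There is $j$ such that
    $[f,\ell_j]$ is within distance $\eta$ of the product of $[f]$ and
    the uniform distribution on $\{1,\ldots,k\}$.}

  For a uniformly random task, $\ell_1,\ldots,\ell_J$ are independent
  and uniform. Hence
  $\sum_jI(f;\ell_j)\le I(f;\ell_1,\ldots,\ell_J)\le\ln S$. So
  $I(f;\ell_j)\le\eta^2/2$ for some $j$, and Pinsker's inequality
  applies.

  \smallskip\noindent{\bf The new scheduler.} Next to the \emph{real}
  play on $\tau'$, we maintain a \emph{virtual} play of $\sigma$ on
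  $\tau$. For a virtual task, let $r_t$ and $o_t$ be the bits that
  tell whether it releases in slot $t$ and whether it belongs to the
  offer of slot $t$. Its \emph{history} and its \emph{offer history}
  before slot $t$ are
  \[ H_t=(\theta,r_0,o_0,\ldots,r_{t-1},o_{t-1})\qquad\text{and}\qquad G_t=(\theta,o_0,\ldots,o_{t-1}). \]
  We define $r'_t$, $o'_t$, $H'_t$ and $G'_t$ likewise for real
  tasks. In slot $t$, once the real releases are known, we proceed as
  follows.
  \begin{enumerate}
  \item For each history $u$, let $p_t(u)$ be the fraction of the real
    tasks with $H'_t=u$ that release ($0$ if there is no such task).
  \item In the virtual play, release the set given by Fact~1 for
    $f=H_t$ and $p=p_t$. This is legal, since a virtual task releases
    only if a real task with the same history does.
  \item Obtain the offer of $\sigma$. For each offer history $u$, let
    $q_t(u)$ be the fraction of the virtual tasks with $G_t=u$ that
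    belong to this offer ($0$ if there is no such task).
  \item Take the index $j$ given by Fact~2 for $f=(H'_t,r'_t)$. Offer
    the set of real tasks with $\ell_j\le k\,q_t(G'_t)$.
  \end{enumerate}

  \noindent{\bf Number of offers.} By induction on $t$, two real tasks
  with the same type and the same label have the same offer history.
  So every offer is a union of classes of a fixed partition of $\tau'$
  into at most $P^3M$ classes. There are at most $K_2$ such unions.

  \smallskip\noindent{\bf Blind safety.} We show by induction that
  every value of $G'_t$ is also a value of $G_t$. For $t=0$, this is
  the hypothesis on types. Consider a real task with $G'_t=u$. If it
  is in the offer, then $q_t(u)>0$, so some virtual task with $G_t=u$
  is in the virtual offer. If it is left out, then $q_t(u)<1$. As
  there are virtual tasks with $G_t=u$, one of them is left out too.
  Thus every real task has the same type and the same $L$ offer bits
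  as some virtual task, and blind safety carries over from $\sigma$.

  \smallskip\noindent{\bf Load.} Fix the real releases of all $L$
  slots. This fixes the functions $p_t$ and $q_t$, and the plan $\bO$
  of the virtual play. Consider the distribution on histories
  \[ \mu=[\theta]\otimes p_0\otimes q_0\otimes\cdots\otimes p_{L-1}\otimes q_{L-1}, \]
  where $p_t$ generates the bit $r_t$ from the history before slot
  $t$, and $q_t$ generates $o_t$ from the offer history. We compare
  both plays with $\mu$.

  In the virtual play, the definition of the $q_t$ gives
  $[\omega_\bO]=[\theta]\otimes q_0\otimes\cdots\otimes q_{L-1}$. No
  $q_t$ reads a release bit, so we may generate all offer bits first.
  That is, up to the order of the coordinates,
  $\mu=[\omega_\bO]\otimes p_0\otimes\cdots\otimes p_{L-1}$. The pair
  $(\omega_\bO,H_t)$ carries the same information as
  $(\omega_\bO,r_0,\ldots,r_{t-1})$. Fact~1 holds for all plans, hence
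  for $\bO$, and it yields
  \[ \big\|[\omega_\bO,r_0,\ldots,r_t]-[\omega_\bO,r_0,\ldots,r_{t-1}]\otimes p_t\big\|\le\eta\qquad(0\le t<L). \]
  By the triangle inequality, $\|[H_L]-\mu\|\le L\eta$.

  In the real play, $[H'_t,r'_t]=[H'_t]\otimes p_t$ by definition of
  $p_t$. By Fact~2, $[H'_{t+1}]$ is within $\eta$ of
  $[H'_t,r'_t]\otimes(\lfloor kq_t\rfloor/k)$. The latter is within
  $2/k\le\eta$ of $[H'_t,r'_t]\otimes q_t$. Since
  $\|[\theta']-[\theta]\|\le\eta$, we obtain
  $\|[H'_L]-\mu\|\le(2L+1)\eta$.

  Altogether, $\|[H'_L]-[H_L]\|\le(3L+1)\eta=\delta$. The history of a
  task determines the slots in which it runs. In each slot, a fraction
  at most $\lambda$ of the virtual tasks runs. So a fraction at most
  $\lambda+\delta$ of the real tasks runs.\qed
\end{proof}

We can now remove the horizon.

\begin{proof}[of Theorem~\ref{th:collapse}]
  We may assume $\varepsilon\le1$. All the tasks may release in
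  slot~$0$, and each of them must then run within $P$ slots. So
  $n\le Pm$ whenever a correct scheduler exists. Let
  \[ \delta=\frac{\varepsilon}{5P},\qquad\Lambda=\lceil2/\delta\rceil,\qquad L=(\Lambda-1)P. \]
  Take the constants of Lemmas~\ref{lem:probes}
  and~\ref{lem:compress} for these values, and let
  $c=\frac12\min(c_1,c_2/L)$. Since $\off(\tau,m)\le2^n$, we may
  assume that $n$ exceeds any bound that depends only on $P$ and
  $\varepsilon$, at the price of enlarging $K$. By
  Lemma~\ref{lem:offers}, we then have
  $\off(\tau,m)\le n2^{cn}\le2^{2cn}$. So Lemma~\ref{lem:probes} gives
  a blindly safe $L$-scheduler for $\tau$, of load at most
  $m+2\delta n$, with at most $2^{c_2n}$ plans.

  Form $\Lambda$ disjoint \emph{blocks} inside $\tau$. If a type
  occurs $x$ times in $\tau$, then each block receives
  $M\lfloor x/(\Lambda M)\rfloor$ tasks of this type. Fewer than
  $P^3\Lambda M$ tasks are left over. For large $n$, this is at most
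  $\delta n$, and the type distribution of a block is within $\eta$ of
  that of $\tau$. A block has at most $n/\Lambda$ tasks. By
  Lemma~\ref{lem:compress}, it has a blindly safe $L$-scheduler with
  at most $K_2$ offers and load at most $(m+3\delta n)/\Lambda$.

  Cut time into \emph{frames} of $P$ slots. We number them by all the
  integers, with no releases before slot~$0$. Block
  $b\in\{0,\ldots,\Lambda-1\}$ \emph{rests} in the frames congruent to
  $b$ modulo $\Lambda$, and all its tasks are then offered. Between
  two rests lie $L$ slots, which we call a \emph{run}. In each run,
  the block executes its $L$-scheduler afresh, on the releases of that
  run. The leftover tasks are always offered. The resulting offer
  scheduler for $\tau$ uses at most $(K_2+1)^\Lambda$ offers.

  This scheduler is correct. Indeed, a window has at most $P$ slots,
  so it meets at most one run of the block of its task $i$. By blind
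  safety, $i$ is left out of at most $D_i-C_i$ offers in the window.

  Finally, consider the load in some slot. One block is resting, and
  one block is in the first frame of a run. Together they have at most
  $2n/\Lambda\le\delta n$ tasks. In every other block, the jobs
  released before the current run have passed their deadlines, so they
  are finished. The tasks of this block that run are therefore those
  that run in the current play of its $L$-scheduler. Counting the
  leftover tasks as well, the load is at most
  $\delta n+(m+3\delta n)+\delta n\le(1+\varepsilon)m$. The last claim
  of the theorem follows from Lemma~\ref{lem:offers}.\qed
\end{proof}

\section{Applications}\label{sec:applications}
Let us return to the size of tables. By Lemma~\ref{lem:tables}, many
orders force many rows. We first show that few offers allow few rows.

\paragraph{Tables of polynomial size} The relation that we use only
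counts tasks, so it can be evaluated directly on two given states.

\begin{proposition}\label{prop:rows}
  Let $\tau$ have $n$ tasks with periods at most $P$, and assume that
  $\off(\tau,m)\le K$. Then $G(\tau,m)$ has a correct table with at
  most $(n+1)^d$ rows, where $d=2^KP^3(P+1)^2$, whose relation is both
  an equivalence and a tba-simulation.
\end{proposition}
\begin{proof}
  Let $\FF$ be the set of offers of a correct offer scheduler of load
  at most $m$, with $|\FF|\le K$. Put two tasks in the same
  \emph{cell} if they have the same type and belong to the same offers
  of $\FF$. There are at most $2^KP^3$ cells. Let $v\approx v'$ if
  $v'$ is obtained from $v$ by permuting tasks inside cells. These
  permutations are automorphisms of the game, so $\approx$ is a
  tba-simulation. The class of an $A$-state is determined by the
  number of tasks with each cell, remaining work and age. So there are
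  at most $(n+1)^d$ such classes.

  Call a state \emph{good} if, from this state, Player~$A$ can use
  offers of $\FF$ so as to avoid the bad states and never run more
  than $m$ tasks in a slot. Call an offer \emph{suitable} for a good
  $A$-state if it is the first move of such a strategy. The initial
  state is good, and so are all the successors of a good $B$-state.
  Each offer is a union of cells, so equivalent states have the same
  suitable offers. Moreover, lowering the remaining work of some tasks
  in a good state gives a good state: Player~$A$ can make the same
  offers as if this work were still there.

  For each class of good $A$-states, create one row. It holds a state
  of the class and an order $\pi$ that has a suitable offer $O$ as a
  prefix. In a matching state $v$, the order $\pi$ runs all the active
  tasks of $O$, and possibly others. So $v\cdot\pi$ is obtained from a
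  good state by lowering remaining work, and it is good. Hence every
  play that follows the table stays in good states.\qed
\end{proof}

\paragraph{Replicated systems} Let $N\tau$ denote the system made of
$N$ disjoint copies of $\tau$. For instance, $\tau_N=N\tau_1$.

\begin{theorem}\label{th:threshold}
  For every system $\tau$, there is a real number $\rho(\tau)$ such
  that the following holds for each fixed $\rho>0$ and all large
  enough $N$, with constants that depend on $\tau$ and $\rho$.
  \begin{enumerate}[(i)]
  \item If $\rho<\rho(\tau)$, then every correct scheduler for $N\tau$
    on $\lfloor\rho N\rfloor$ CPUs uses $2^{\Omega(N)}$ orders. Hence
    every correct table has $2^{\Omega(N)}$ rows.
  \item If $\rho>\rho(\tau)$, then some correct scheduler for $N\tau$
    on $\lfloor\rho N\rfloor$ CPUs uses $O(1)$ orders. Moreover, some
    correct table, whose relation is a tba-simulation, has $N^{O(1)}$
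    rows.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $s$ be the number of tasks of $\tau$, and $P$ its largest
  period. Let $\mathcal R$ be the set of all $\rho>0$ such that
  \[ \liminf_{N\to\infty}\ \frac1N\log\ord(N\tau,\lfloor\rho N\rfloor)=0. \]
  This set contains $s$, and we let $\rho(\tau)$ be its infimum. Then
  (i) follows from the definition and Lemma~\ref{lem:tables}.

  For (ii), pick $\rho_1\in\mathcal R$ and $\varepsilon>0$ with
  $(1+\varepsilon)\rho_1<\rho$. Let $c$ and $K$ be given by
  Theorem~\ref{th:collapse}. By Lemma~\ref{lem:offers}, there is $N_0$
  with $\off(N_0\tau,\rho_1N_0)\le2^{cN_0}$. Split $N\tau$ into
  $\lfloor N/N_0\rfloor$ copies of $N_0\tau$ and fewer than $sN_0$
  other tasks. Schedule the copies separately, and always offer the
  other tasks. With $m=\lceil\rho_1N\rceil+sN_0$, this shows that
  \[ \ord(N\tau,m)\le\off(N\tau,m)\le2^{cN}\le2^{csN}. \]
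  By Theorem~\ref{th:collapse}, $\off(N\tau,(1+\varepsilon)m)\le K$.
  For large $N$, we have $(1+\varepsilon)m\le\lfloor\rho N\rfloor$. We
  conclude by Lemma~\ref{lem:offers} and
  Proposition~\ref{prop:rows}.\qed
\end{proof}

Case (i) includes the values of $\rho$ for which no scheduler is
correct, and it may contain nothing else. This happens when $D_i=T_i$
for all tasks. Indeed, offer the $j$-th copy of task $i$ in the slots
$t$ with $(t+j)\bmod T_i<C_i$. This is correct, uses boundedly many
offers, and has load $N\sum_iC_i/T_i+O(1)$. So $\rho(\tau)$ is then
the utilisation $\sum_iC_i/T_i$, below which no scheduler is correct.
In contrast, Theorem~\ref{th:example} gives
$\rho(\tau_1)=2-\sqrt3/2$, while correct schedulers exist for all
$\rho\ge1$. For every fixed $\rho\in[1,2-\sqrt3/2)$, all correct
tables for $\tau_N$ are thus exponential. By Lemma~\ref{lem:tables},
so are all $\wbs$-winning $\star$-strategies, for every tba-simulation
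$\wbs$ for which orders are monotonic.

\paragraph{Scope of the bounds} Our lower bounds apply to any
controller that selects one of a stock of stored orders or offers. For
instance, they also bound the number of leaves of a decision tree
whose leaves hold orders. They do not apply to a controller that
\emph{computes} an order from the current state, as EDF does, or that
renames the tasks of a stored order at run time. In the running
example, it is therefore the set of actions that has to change, since
no choice of simulation or of synthesis algorithm can shorten the
table. The exponential bounds also need the number of CPUs to grow,
since $\binom nm$ orders can realise every choice of $m$ tasks out of
$n$. Finally, the constants of Theorem~\ref{th:collapse} depend on the
largest period, and we do not know whether a similar statement holds
for unbounded periods.

\end{document}
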